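# Duality for Proximal Optimal Transport Divergences with Arbitrary Borel Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proximal optimal transport divergence is the infimal convolution of a transport cost with an information divergence. Baptista, Birmpa, Katsoulakis, Rey-Bellet and Zhang proved a dual formula, with optimizers, for the Kullback–Leibler divergence and for lower semicontinuous costs dominated by a sum of integrable functions. We remove both hypotheses on the cost. The dual formula holds for every Borel cost with values in $[0,\infty]$, and it is attained whenever the divergence is finite. Both statements are false for classical optimal transport. We also determine exactly which $f$-divergences have these properties: those whose generator is continuous as a map into $[0,\infty]$. For the Kullback–Leibler divergence and the other common smooth divergences, the optimizers are unique and integrable. This gives the first variation for every Borel cost, in every direction along which the divergence stays finite.

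## 1. Introduction

Optimal transport (OT) compares two distributions by moving mass, and an information divergence compares them by re-weighting it. The proximal OT divergence of Baptista et al. [1] allows both operations. For probability measures $P$ and $Q$ on Polish spaces $X$ and $Y$, it is

$$
\mathfrak D^c_{f,\varepsilon}(P\|Q)=\inf_{R\in\mathcal P(Y)}\big\{T_c(P,R)+\varepsilon\,\mathfrak D_f(R\|Q)\big\},\tag{1.1}
$$

where $T_c$ is the transport cost for $c$, $\mathfrak D_f$ is an $f$-divergence, and $\varepsilon>0$. The main result of [1, Theorems 3.1 and 3.3] concerns the Kullback–Leibler (KL) divergence. It states that

$$
\mathfrak D^c_{\mathrm{KL},\varepsilon}(P\|Q)=\sup_{\phi\oplus\psi\le c}\big\{\mathbb E_P[\phi]-\varepsilon\log\mathbb E_Q[e^{-\psi/\varepsilon}]\big\},\tag{1.2}
$$

with an essentially unique maximizer, provided that $c$ is bounded below and

$$
c\text{ is lower semicontinuous},\qquad c\le a\oplus b\ \text{ for some } a\in L^1(P),\ b\in L^1(Q).\tag{1.3}
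$$

In this paper we show that neither condition in (1.3) is needed, and we find all $f$-divergences for which the same is true.

### 1.1. Why arbitrary costs?

Conditions (1.3) exclude natural examples. The quadratic cost violates them whenever $Q$ has no second moment, although the divergence is finite for, say, a Gaussian $P$ and a Cauchy $Q$. Threshold costs such as $\mathbf 1_{\{|x-y|\ge\delta\}}$ are not lower semicontinuous. Costs that forbid certain moves can violate both conditions. Our results cover all of these.

- **No duality gap:** If $f:[0,\infty)\to[0,\infty]$ is continuous, duality holds for every Borel cost $c:X\times Y\to[0,\infty]$ and all $P,Q$, whether or not the divergence is finite (Theorem 3.1).
- **Optimizers:** For the same $f$, finiteness of the divergence already implies that dual optimizers exist (Theorem 3.2). In the KL case they are unique and satisfy $\phi^*\in L^1(P)$ and $e^{-\psi^*/\varepsilon}\in L^1(Q)$.
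- **Sharpness:** For every discontinuous $f$, some Borel cost has a duality gap, and some lower semicontinuous cost has no dual optimizer (Theorem 3.3).
- **First variation:** Theorem 4.1 of [1] treats bounded, uniformly continuous costs, and its authors expect it to hold more generally. We prove their formula for all continuous costs, including $|x-y|^p$, and a modified formula for all Borel costs (Theorem 4.1). The modification is needed even for bounded lower semicontinuous costs.

### 1.2. Related work

Problem (1.1) is an entropy-transport problem in the sense of Liero, Mielke and Savaré [13], with an exact constraint on the first marginal. Their Theorem 4.11 gives duality for lower semicontinuous costs under a coercivity condition. In particular, it already yields the equality (1.2) without the second condition in (1.3). Their general existence result for potentials [13, Theorem 4.15] requires both entropy functions to be finite at $0$, which excludes an exact marginal. Lower semicontinuity is also assumed by Savaré and Sodini [14] and by Birrell and Ebrahimi [7].

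When the cost is a metric, (1.1) is the Lipschitz-regularized divergence of [11, 6]; see also [16]. For the Euclidean distance and $\alpha$-divergences, Chen et al. [8] obtain optimizers and the first variation when $P$ has a first moment and $Q$ is arbitrary.

In classical OT, Kellerer [12] proved duality for lower semicontinuous costs and for bounded Borel costs, and he gave a Borel cost with a duality gap. Beiglböck and Schachermayer [5] proved duality and generalized attainment when $c$ is finite $P\otimes Q$-almost everywhere and a plan of finite cost exists. They also showed that integrable maximizers can fail to exist for the quadratic cost. For a general Borel cost, Beiglböck, Léonard and Schachermayer [3] identified the dual value with a limit of partial transport problems. Here the primal problem (1.1) is left unchanged, and the set $\{c=\infty\}$ is unrestricted.

Several of our tools come from this literature. The use of capacities is Kellerer's, and their combination with convex combinations of potentials appears in [3, 4]. Evaluating non-integrable potentials by truncation follows [5, Lemma 1.1]. The two counterexamples in Theorem 3.3 adapt the classical ones of [12] and [2, 5]. The main new ingredients are a compactness estimate for potentials that uses only finiteness of the dual value (Lemma A.2), and the resulting continuity of that value under bounded perturbations of an unbounded cost (Lemma A.3).

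### 1.3. Organization

Section 2 gives the definitions. Section 3 states the duality results, and Section 4 treats the first variation. All proofs are in Appendices A–C.

**Notation.** $X$ and $Y$ are Polish spaces, and $\mathcal P(X)$ is the set of Borel probability measures on $X$. We write $T_c(P,R)$ for the infimum of $\mathbb E_\pi[c]$ over couplings $\pi$ of $P$ and $R$, and $(\phi\oplus\psi)(x,y)=\phi(x)+\psi(y)$. Maximum and minimum are $\vee$ and $\wedge$, and $s^\pm=(\pm s)\vee0$. Truncation at level $K$ is $\tau_K(s)=(-K)\vee(s\wedge K)$. We use the convention $0\cdot\infty=0$.

## 2. Proximal OT divergences with Borel costs

### 2.1. Definition of the divergence

The following assumptions hold throughout.

**Assumption A-c:** The cost $c:X\times Y\to[0,\infty]$ is Borel measurable.

**Assumption A-f:** The generator $f:[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous, and $f(1)=0$.

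A cost that is bounded below becomes nonnegative after adding a constant. The usual generators become nonnegative after subtracting a multiple of $t-1$.

Let $\operatorname{dom}f=\{f<\infty\}$ and $L=\lim_{t\to\infty}f(t)/t\in[0,\infty]$. If $R=rQ+R^s$ is the Lebesgue decomposition of $R$, then

$$
\mathfrak D_f(R\|Q)=\mathbb E_Q[f(r)]+L\,R^s(Y).
$$

A *plan* is a measure $\pi\in\mathcal P(X\times Y)$ with first marginal $P$. Writing $R$ for its second marginal, we set

$$
J_c(\pi)=\mathbb E_\pi[c]+\varepsilon\,\mathfrak D_f(R\|Q).
$$

Thus (1.1) is the infimum of $J_c$ over plans. A plan is *finite* if $J_c(\pi)<\infty$.

**Definition 2.1.** The generator is *continuous* if it is continuous as a map from $[0,\infty)$ to $[0,\infty]$. Equivalently, $f=\infty$ at every endpoint of $\operatorname{dom}f$ that lies in $(0,\infty)$. It is *doubling* if, for some constant $C$,

$$
f(2t)+f(t/2)\le C\,(1+t+f(t))\qquad\text{for all }t>0.
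$$

The second condition is a form of the $\Delta_2$ condition for Orlicz spaces. It makes $f$ finite on $(0,\infty)$, and hence continuous.

**Example 2.2 (Generators).**

1. The KL generator $t\log t-t+1$ is doubling. So are the generators of reverse KL, all $\alpha$-divergences, Jensen–Shannon and total variation.
2. The generator $e^{t-1}-t$ is continuous. So is $-\log(t(2-t))$, extended by $\infty$ outside $(0,2)$.
3. The generator $t\log t+(2-t)\log(2-t)$, extended by $\infty$ outside $[0,2]$, is discontinuous. So is the generator equal to $\infty$ for all $t\neq1$, which turns (1.1) into $T_c(P,Q)$.

### 2.2. Admissible and optimal pairs

Let $f^*(s)=\sup_{t\ge0}\{st-f(t)\}$, extended to $s=\pm\infty$ by limits. Let $s_0=f'(0+)\in[-\infty,0]$, with $s_0=-\infty$ if $f(0)=\infty$. The function $f^*$ is convex, nondecreasing and lower semicontinuous, and

$$
f^*(0)=0,\qquad f^*(s)\ge s\vee(-f(0)).
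$$

It is finite on $(-\infty,L)$, infinite on $(L,\infty)$, and equal to $-f(0)$ on $[-\infty,s_0]$.

Borel functions $\phi:X\to[-\infty,\infty]$ and $\psi:Y\to[-\varepsilon L,\infty]$ form an *admissible pair* if

$$
\phi(x)\le c(x,y)-\psi(y)\qquad\text{for every }(x,y)\text{ with }c(x,y)<\infty.
$$

We denote the set of bounded admissible pairs by $\Phi_c$. The dual functional is

$$
I(\phi,\psi)=\mathbb E_P[\phi]-\varepsilon\,\mathbb E_Q[f^*(-\psi/\varepsilon)].
$$

A pair is *integrable* if $\phi\in L^1(P)$ and $f^*(-\psi/\varepsilon)\in L^1(Q)$. For such a pair, $I(\tau_K\phi,\tau_K\psi)\to I(\phi,\psi)$ by dominated convergence.

**Definition 2.3.** An admissible pair is *optimal* if $\phi$ is finite $P$-a.e., $\psi\le-\varepsilon s_0$, and

$$
\lim_{K\to\infty}I(\tau_K\phi,\tau_K\psi)=\mathfrak D^c_{f,\varepsilon}(P\|Q).
$$

The bound $\psi\le-\varepsilon s_0$ is a normalization, since $f^*$ is constant below $s_0$. It is void for KL.

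## 3. Variational representations for Borel costs

### 3.1. Duality and optimizers

**Theorem 3.1 (Duality for Borel costs).** *Let $f$ be continuous. For every Borel cost $c:X\times Y\to[0,\infty]$ and all $P\in\mathcal P(X)$, $Q\in\mathcal P(Y)$ and $\varepsilon>0$,*

$$
\mathfrak D^c_{f,\varepsilon}(P\|Q)=\sup_{(\phi,\psi)\in\Phi_c}\big\{\mathbb E_P[\phi]-\varepsilon\,\mathbb E_Q[f^*(-\psi/\varepsilon)]\big\}\quad\text{in }[0,\infty].\tag{3.1}
$$

The proof is in Appendix A, and we describe its idea here. Cutting an admissible pair at height $K$ produces two admissible pairs. Their dual values add up to at least the original value, with an excess of at least $f^*(2K)-2f^*(K)$ per unit of $Q$-mass above height $2K$ (for $\varepsilon=1$). For a continuous superlinear $f$ this excess tends to infinity. A finite dual value therefore forces near-maximizers to be bounded above in probability. This bound and its counterparts give enough compactness to replace $c$ by a lower semicontinuous majorant with almost the same dual value.

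To describe the optimizers, let

$$
B(t,s)=f(t)+f^*(s)-ts\ge0,\qquad t\in\operatorname{dom}f,
$$

extended to $s=\pm\infty$ by limits. For real $s$, it vanishes exactly when $s\in\partial f(t)$.

**Theorem 3.2 (Optimizers).** *Let $f$ be continuous, and suppose that $\mathfrak D^c_{f,\varepsilon}(P\|Q)<\infty$.*

*(a) There is an optimal pair $(\phi^*,\psi^*)$.*

*(b) For every optimal pair and every finite plan $\pi$ with second marginal $rQ+R^s$,*

$$
J_c(\pi)-\mathfrak D^c_{f,\varepsilon}(P\|Q)=\mathbb E_\pi[c-\phi^*\oplus\psi^*]+\varepsilon\,\mathbb E_Q[B(r,-\psi^*/\varepsilon)]+\int(\psi^*+\varepsilon L)\,dR^s.\tag{3.2}
$$

*In particular, $\pi$ is a minimizer if and only if these three nonnegative terms vanish.*

*(c) If $f$ is doubling, every optimal pair is integrable, and $I(\phi^*,\psi^*)=\mathfrak D^c_{f,\varepsilon}(P\|Q)$.*

*(d) If $f$ is differentiable on the interior of its domain, then $\phi^*$ is unique $P$-a.e. and $\psi^*$ is unique $Q$-a.e.*

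### 3.2. Continuity of the generator is necessary

**Theorem 3.3 (Sharpness).** *Let $f$ be discontinuous, let $\varepsilon>0$, and let $X=Y=[0,1]\cup\{2\}$. There are $P$ and $Q$ with the following properties.*

*(a) For some Borel cost, the divergence is finite and (3.1) fails.*

*(b) For some lower semicontinuous cost, the divergence is finite and no optimal pair exists.*

Consequently, four properties of a generator are equivalent:

1. it is continuous;
2. (3.1) holds for all Borel costs and all $P,Q$;
3. optimal pairs exist for all Borel costs and all $P,Q$ with finite divergence;
4. optimal pairs exist for all lower semicontinuous costs and all $P,Q$ with finite divergence.

### 3.3. The Kullback–Leibler case

**Corollary 3.4 (Duality and optimizers for KL).** *Formula (1.2), with the supremum over $\Phi_c$, holds for every Borel cost $c\ge0$ and all $P,Q$. If the divergence is finite, there is an optimal pair, unique almost everywhere. It satisfies $\phi^*\in L^1(P)$ and*

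$$
\mathbb E_Q[e^{-\psi^*/\varepsilon}]=1,\qquad \mathfrak D^c_{\mathrm{KL},\varepsilon}(P\|Q)=\mathbb E_P[\phi^*].
$$

*With $R^*=e^{-\psi^*/\varepsilon}Q$, every finite plan $\pi$ with second marginal $R$ satisfies*

$$
J_c(\pi)=\mathfrak D^c_{\mathrm{KL},\varepsilon}(P\|Q)+\mathbb E_\pi[c-\phi^*\oplus\psi^*]+\varepsilon\,\mathfrak D_{\mathrm{KL}}(R\|R^*).\tag{3.3}
$$

*Hence $\mathfrak D_{\mathrm{KL}}(R_n\|R^*)\to0$ for every minimizing sequence $(R_n)$ in (1.1). If $c$ is lower semicontinuous, $R^*$ is the unique minimizer.*

The transport proximal operator $P\mapsto R^*$ of [1] is therefore well defined for every Borel cost with finite divergence, even if the infimum in (1.1) is not attained.

**Remark 3.5 (Function classes).** If $c\le a\oplus b$ as in (1.3), choose $x_0$ with $a(x_0)$ and $\phi^*(x_0)$ finite. Then, $Q$-a.e.,

$$
-\varepsilon e^{-\psi^*/\varepsilon}\le\psi^*\le a(x_0)+b-\phi^*(x_0).
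$$

This recovers the conclusion $\psi^*\in L^1(Q)$ of [1]. It fails in general: see Example 4.2 with a Cauchy target. Likewise, Borel costs require Borel test functions. If $c$ is $0$ on a countable dense subset of $[0,1]^2$ and $1$ elsewhere, continuous pairs give the value $0$, while the divergence is $1$ for nonatomic $P$.

**Remark 3.6 (The limit of large $\varepsilon$).** Exchanging two suprema in (1.2) gives

$$
\lim_{\varepsilon\to\infty}\mathfrak D^c_{\mathrm{KL},\varepsilon}(P\|Q)=\sup_{(\phi,\psi)\in\Phi_c}\{\mathbb E_P[\phi]+\mathbb E_Q[\psi]\}.
$$

For a Borel cost, the divergence thus converges to $T_c(P,Q)$ exactly when the classical problem has no duality gap.

## 4. The first variation for Borel costs

The potential $\psi^*$ is determined only $Q$-a.e., and its values on null sets affect its $c$-transform. This matters for perturbations that are singular with respect to $P$. For a $Q$-null Borel set $N$, let $\psi_N$ equal $\psi^*$ outside $N$ and $-\varepsilon L$ on $N$. Define

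$$
\widehat\phi_N(x)=\inf\{c(x,y)-\psi_N(y):\ y\in Y,\ c(x,y)<\infty\}.
$$

For KL, this simply omits $N$ from the infimum. The strict sublevel sets of $\widehat\phi_N$ are projections of Borel sets, so $\widehat\phi_N$ is universally measurable.

**Theorem 4.1 (Variational derivative).** *Let $f$ be doubling and differentiable on $(0,\infty)$. Suppose that $\mathfrak D^c_{f,\varepsilon}(P\|Q)<\infty$, and let $(\phi^*,\psi^*)$ be an optimal pair.*

*(a) Let $P'\in\mathcal P(X)$ satisfy $\mathfrak D^c_{f,\varepsilon}(P'\|Q)<\infty$. There is a $Q$-null Borel set $N_0$ such that, for every $Q$-null Borel set $N\supset N_0$,*

$$
\lim_{\alpha\downarrow0}\frac{\mathfrak D^c_{f,\varepsilon}(P+\alpha(P'-P)\|Q)-\mathfrak D^c_{f,\varepsilon}(P\|Q)}{\alpha}=\int\widehat\phi_N\,d(P'-P).\tag{4.1}
$$

*Here $\widehat\phi_N=\phi^*$ $P$-a.e. and $\widehat\phi_N^+\in L^1(P')$, so the right side is defined in $[-\infty,\infty)$.*

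*(b) Suppose that $c(x,\cdot)$ is upper semicontinuous for every $x$. Then $\psi^*$ has an upper semicontinuous version $\bar\psi$ such that (4.1) holds, for all $P'$ as in (a), with the single function*

$$
\widehat\phi(x)=\inf\{c(x,y)-\bar\psi(y):\ y\in Y,\ c(x,y)<\infty\}.
$$

*If $L=\infty$, the infimum may be restricted to $y\in\operatorname{supp}Q$.*

Part (b) is the formula of [1, Theorem 4.1], without boundedness, uniform continuity or moment conditions. Two examples for KL explain the form of the statement.

**Example 4.2 (The derivative can be $-\infty$).** Let $c(x,y)=|x-y|^2$ on $\mathbb R^d$, let $P=\delta_0$, and let $Q$ have full support. By the Gibbs variational principle, $\psi^*(y)=|y|^2+\text{const}$. Thus $\widehat\phi_N(x)=-\infty$ for all $x\ne0$ and all null sets $N$.

**Example 4.3 (The null set depends on the direction).** Let $P=Q$ be Lebesgue measure on $[0,1]$, and let $c=\mathbf 1_{\{x\ne y\}}$. This cost is bounded and lower semicontinuous. The pair $(0,0)$ is optimal and $\widehat\phi_N=\mathbf 1_N$. By (a), the derivative toward each $\delta_x$ equals $1$. A single function $g$ representing all these derivatives would satisfy $g(x)-\mathbb E_P[g]=1$ for every $x$. Integration against $P$ shows that no such $g$ exists.

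## References

[1] R. Baptista, P. Birmpa, M. A. Katsoulakis, L. Rey-Bellet and B. J. Zhang. Proximal optimal transport divergences. arXiv:2505.12097.

[2] M. Beiglböck, M. Goldstern, G. Maresch and W. Schachermayer. Optimal and better transport plans. *J. Funct. Anal.* 256, 2009.

[3] M. Beiglböck, C. Léonard and W. Schachermayer. A general duality theorem for the Monge–Kantorovich transport problem. *Studia Math.* 209, 2012.

[4] M. Beiglböck, M. Nutz and N. Touzi. Complete duality for martingale optimal transport on the line. *Ann. Probab.* 45, 2017.

[5] M. Beiglböck and W. Schachermayer. Duality for Borel measurable cost functions. *Trans. Amer. Math. Soc.* 363, 2011.

[6] J. Birrell, P. Dupuis, M. A. Katsoulakis, Y. Pantazis and L. Rey-Bellet. $(f,\Gamma)$-divergences: interpolating between $f$-divergences and integral probability metrics. *J. Mach. Learn. Res.* 23, 2022.

[7] J. Birrell and R. Ebrahimi. Optimal transport regularized divergences: application to adversarial robustness. arXiv:2309.03791.

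[8] Z. Chen, H. Gu, M. A. Katsoulakis, L. Rey-Bellet and W. Zhu. Robust generative learning with Lipschitz-regularized $\alpha$-divergences allows minimal assumptions on target distributions. arXiv:2405.13962.

[9] G. Choquet. Forme abstraite du théorème de capacitabilité. *Ann. Inst. Fourier* 9, 1959.

[10] F. Delbaen and W. Schachermayer. A general version of the fundamental theorem of asset pricing. *Math. Ann.* 300, 1994.

[11] P. Dupuis and Y. Mao. Formulation and properties of a divergence used to compare probability measures without absolute continuity. *ESAIM Control Optim. Calc. Var.* 28, 2022.

[12] H. G. Kellerer. Duality theorems for marginal problems. *Z. Wahrsch. Verw. Gebiete* 67, 1984.

[13] M. Liero, A. Mielke and G. Savaré. Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. *Invent. Math.* 211, 2018.

[14] G. Savaré and G. E. Sodini. A relaxation viewpoint to unbalanced optimal transport: duality, optimality and Monge formulation. arXiv:2401.00542.

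[15] M. Sion. On general minimax theorems. *Pacific J. Math.* 8, 1958.

[16] D. Terjék. Moreau–Yosida $f$-divergences. arXiv:2102.13416.

## Appendix A. Proof of the duality theorem in Section 3

Replacing $f$ by $\varepsilon f$, we assume in the appendices that $\varepsilon=1$, except in the proof of Corollary 3.4. We describe pairs by $\phi$ and $u=-\psi$. Admissibility then means that $u\le L$ and that $\phi(x)\le c(x,y)+u(y)$ wherever $c$ is finite. Put

$$
H(\phi,u)=\mathbb E_P[\phi]-\mathbb E_Q[f^*(u)],\qquad S(c)=\sup_{\Phi_c}H,\qquad V(c)=\inf_\pi J_c(\pi).
$$

The set $\Phi_c$ is convex and $H$ is concave. The definition of $S(c)$ makes sense for any function $c\ge0$, measurable or not. The map $S$ is nonnegative and monotone. Since the pairs are bounded,

$$
S(c+k)=S(c)+k\quad(k\ge0),\qquad S(c)=\lim_{m\to\infty}S(c\wedge m).\tag{A.1}
$$

For Borel $c$ we have $S(c)\le V(c)$. Indeed, for a finite plan and a pair in $\Phi_c$, Young's inequality gives

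$$
\mathbb E_P[\phi]\le\mathbb E_\pi[c]+\mathbb E_R[u]\le J_c(\pi)+\mathbb E_Q[f^*(u)].
$$

We will repeatedly use the following observation. If $\theta:\mathbb R\to\mathbb R$ is nondecreasing and 1-Lipschitz with $\theta(0)\le0$, then

$$
(\phi,u)\in\Phi_c\quad\Longrightarrow\quad(\theta(\phi),\theta(u))\in\Phi_c.\tag{A.2}
$$

This holds because $\theta(c+u)\le c+\theta(u)$ for $c\ge0$, and $\theta(u)\le u^+\le L$.

*Forward convex combinations* of a sequence $(\xi_n)$ are elements $\tilde\xi_n\in\operatorname{conv}\{\xi_n,\xi_{n+1},\dots\}$. We need three classical results.

- **Komlós-type lemma** [10, Lemma A1.1]. Every sequence of nonnegative real random variables has forward convex combinations that converge almost surely in $[0,\infty]$.
- **Minimax theorem** [15]. Let a real function on a product of convex subsets of topological vector spaces be convex and continuous in the first variable, and concave and continuous in the second. If the first set is compact, then $\inf\sup=\sup\inf$.
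- **Capacitability theorem** [9]. Let $\gamma$ be a finite, nonnegative, monotone function on all subsets of a compact metric space. Suppose it is continuous along increasing sequences of sets and along decreasing sequences of compact sets. Then $\gamma(E)=\sup\{\gamma(\Gamma):\Gamma\subset E\text{ compact}\}$ for every Borel set $E$.

Continuity of $f$ enters through the next lemma. For $s,s'$ of the same sign with $f^*(s+s')<\infty$, define

$$
\Delta(s,s')=f^*(s+s')-f^*(s)-f^*(s'),\qquad \omega(s)=\Delta(s,s).
$$

By convexity and $f^*(0)=0$, the function $\Delta$ is nonnegative and nondecreasing in $|s|$ and in $|s'|$.

**Lemma A.1.** *Let $f$ be continuous. If $L=\infty$, then $\omega(s)\to\infty$ as $s\to\infty$. If $f(0)=\infty$, then $\omega(s)\to\infty$ as $s\to-\infty$.*

*Proof.* On the relevant half-line, $f^*$ is finite. If the claim fails, then $\omega\le C$ there for some $C$. Iteration gives $2^{-n}f^*(2^ns)\le f^*(s)+C$. For $t\in\operatorname{dom}f$ we have $st\le2^{-n}(f(t)+f^*(2^ns))$. Letting $n\to\infty$ shows that $st-f^*(s)\le C$ on this half-line.

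Take $t\ge1$ in the first case and $t\le1$ in the second. On the opposite half-line, $st-f^*(s)\le s(t-1)\le0$. Hence $f(t)=f^{**}(t)\le C$.

So $f$ takes no value in $(C,\infty)$ on $[1,\infty)$, respectively on $[0,1]$. Since $f$ is continuous and $f(1)=0$, it is bounded by $C$ on that interval. This contradicts $L=\infty$, respectively $f(0)=\infty$. ∎

**Lemma A.2.** *Let $f$ be continuous, and let $c\ge0$ be any function with $S(c)<\infty$. Suppose that $(\phi_n,u_n)\in\Phi_c$ and $\inf_nH(\phi_n,u_n)>-\infty$. After passing to forward convex combinations of the pairs, $\phi_n$ converges $P$-a.e. to a finite limit and $u_n$ converges $Q$-a.e. in $[-\infty,\infty)$.*

*Proof.* Write $S=S(c)$. For $A\ge0$, let $\mathcal K_A$ be the convex set of pairs in $\Phi_c$ with $H\ge-A$. Let $\theta$ be nondecreasing and 1-Lipschitz with $\theta(0)=0$. Then $\bar\theta(s)=s-\theta(s)$ has the same properties, and both $\theta(s)$ and $\bar\theta(s)$ lie between $0$ and $s$. For $(\phi,u)\in\mathcal K_A$ we have $f^*(u)\in L^1(Q)$, so all terms are finite in the identity

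$$
H(\theta(\phi),\theta(u))+H(\bar\theta(\phi),\bar\theta(u))=H(\phi,u)+\mathbb E_Q[\Delta(\theta(u),\bar\theta(u))].
$$

By (A.2), each term on the left is at most $S$. Therefore

$$
\mathbb E_Q[\Delta(\theta(u),\bar\theta(u))]\le2S+A,\qquad -A-S\le H(\theta(\phi),\theta(u))\le S.\tag{A.3}
$$

**Tails of $u$.** Apply the first bound with $\theta(s)=s^+\wedge K$ and with $\theta(s)=-(s^-\wedge K)$. This gives

$$
\begin{aligned}
\omega(K)\,Q(u\ge2K)&\le2S+A&&\text{if }L=\infty,\\
\omega(-K)\,Q(u\le-2K)&\le2S+A&&\text{if }f(0)=\infty.
\end{aligned}
$$

When $L<\infty$ we have $u\le L$. By Lemma A.1, in all cases $Q(u>K)\to0$ as $K\to\infty$, uniformly on $\mathcal K_A$. If $f(0)=\infty$, the same holds for $Q(u<-K)$.

**Tails of $\phi$.** Fix $M>0$. The second bound in (A.3), with $\theta(s)=(s-K)^+\wedge M$, gives

$$
M\,P(\phi\ge K+M)\le S+\mathbb E_Q[f^*(\theta(u))].
$$

The last term vanishes if $K\ge L$, and it is at most $f^*(M)Q(u>K)$ if $L=\infty$. It therefore tends to $0$ uniformly as $K\to\infty$. With $\theta(s)=-((s+K)^-\wedge M)$ we obtain

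$$
M\,P(\phi\le-K-M)\le A+S+(M\wedge f(0))\,Q(u<-K).
$$

The last term is at most $f(0)$ if $f(0)<\infty$, and it tends to $0$ uniformly otherwise. Letting $K\to\infty$ and then $M\to\infty$, we see that $\phi$ is bounded in $P$-probability, uniformly on $\mathcal K_A$.

**Convergence.** Choose $A$ so that the given sequence lies in $\mathcal K_A$. By (A.3), the pairs $(\phi_n^+,u_n^+)$ and $(-\phi_n^-,-u_n^-)$ lie in the convex set $\mathcal K_{A+S}$. Hence the convex hulls of $(\phi_n^+)$, $(\phi_n^-)$ and $(u_n^+)$ are bounded in probability.

Apply the Komlós-type lemma successively to these three sequences and to $(u_n^-)$, each time using the chosen weights on all four. Forward convex combinations preserve limits, so all four resulting sequences converge almost everywhere. The first three limits are finite. Subtracting proves the lemma. ∎

**Lemma A.3.** *Let $f$ be continuous. Let $c_n\ge0$ be arbitrary functions with $c_n\downarrow c$ pointwise and $c_1\le c+k$ for a constant $k>0$. Then $S(c_n)\downarrow S(c)$.*

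*Proof.* We may assume $S(c)<\infty$. Then $S(c_1)<\infty$ by (A.1). Let $\ell=\lim_nS(c_n)$, and choose $(\phi_n,u_n)\in\Phi_{c_n}$ with $H(\phi_n,u_n)\ge\ell-1/n$. Forward convex combinations retain both properties. By Lemma A.2 for $c_1$, we may thus assume the convergence stated there.

Define $\phi=\liminf_n\phi_n$ and $u=\limsup_nu_n$ everywhere. This pair is admissible for $c$. Set

$$
a_n=(\phi_n-\phi)^+\wedge k,\qquad b_n=(u-u_n)^+\wedge k,\qquad \phi_n'=\phi_n-a_n,\qquad u_n'=u_n+b_n.
$$

By bounded convergence, $\mathbb E_P[a_n]\to0$ and $\mathbb E_Q[b_n]\to0$.

We claim that $(\phi_n',u_n')\in\Phi_c$. First, $u_n'\le u_n\vee u\le L$. If $a_n(x)=k$ or $b_n(y)=k$, the constraint at $(x,y)$ follows from $c_n\le c+k$. Otherwise $\phi_n'(x)\le\phi(x)$ and $u_n'(y)\ge u(y)$, and it follows from admissibility of $(\phi,u)$.

Since $f^*$ need not be Lipschitz, one more modification is required. Fix $K,\delta>0$ and let

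$$
\theta(s)=s-\delta-\big((s-K)^+\wedge k\big).
$$

By (A.2), $(\theta(\phi_n'),\theta(u_n'))\in\Phi_c$. Also,

$$
\theta(\phi_n')\ge\phi_n-a_n-\delta-k\mathbf 1_{\{\phi_n>K\}}.
$$

The convex nondecreasing function $f^*$ has a finite Lipschitz constant $\Lambda$ on $(-\infty,(K\wedge L)-\delta]$. We claim that

$$
f^*(\theta(u_n'))\le f^*(u_n)+\Lambda b_n.
$$

This is clear where $\theta(u_n')\le u_n$. At any other point, $b_n\le k$ forces $u_n'<K+k$. Hence

$$
u_n<\theta(u_n')=(u_n'\wedge K)-\delta\le(K\wedge L)-\delta,
$$

and the claim follows from $\theta(u_n')-u_n\le b_n$.

Combining the two estimates gives

$$
S(c)\ge\ell-\tfrac1n-\mathbb E_P[a_n]-\Lambda\,\mathbb E_Q[b_n]-\delta-k\,P(\phi_n>K).
$$

Letting $n\to\infty$ yields $S(c)\ge\ell-\delta-kP(\phi\ge K)$. Now let $K\to\infty$ and $\delta\to0$. ∎

The next lemma is the known compact case; compare [13, Theorem 4.11]. We include its short proof.

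**Lemma A.4.** *Let $X$ and $Y$ be compact. If $g_n\ge0$ are lower semicontinuous and $g_n\uparrow g$, then $V(g_n)\uparrow V(g)$. Moreover, $V(g)=S(g)$ for every lower semicontinuous $g\ge0$.*

*Proof.* Let $\mathcal U=\{u\in C(Y):\max u<L\}$. We first check that

$$
\mathfrak D_f(R\|Q)=\sup_{u\in\mathcal U}\{\mathbb E_R[u]-\mathbb E_Q[f^*(u)]\}.\tag{A.4}
$$

Young's inequality gives "$\ge$". For the converse, take a sequence $(s_j)_{j\ge1}$ dense in $(-\infty,L)$, so that $f(t)=\sup_j\{s_jt-f^*(s_j)\}$. On a $Q$-null set carrying $R^s$, let $u=\max_{j\le n}s_j$. Elsewhere, let $u(y)$ be the first of $s_1,\dots,s_n$ that maximizes $s_jr(y)-f^*(s_j)$. The values of these simple functions in (A.4) increase to $\mathfrak D_f(R\|Q)$. Each can be approximated in $L^1(Q+R)$ by continuous functions with values in $[\min_{j\le n}s_j,\max_{j\le n}s_j]$, where $f^*$ is Lipschitz. This proves (A.4).

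It follows that each $J_{g_m}$ is lower semicontinuous on the weakly compact set of plans. Let $\pi_n$ minimize $J_{g_n}$, and let $\pi$ be a limit point. For every $m$ we have $J_{g_m}(\pi)\le\lim_nV(g_n)$. Monotone convergence in $m$ gives the first assertion.

For a real continuous $g\ge0$, apply the minimax theorem to

$$
\int\big(g(x,y)-\phi(x)+u(y)\big)\,d\pi+H(\phi,u),
$$

with $\pi\in\mathcal P(X\times Y)$ and $(\phi,u)\in C(X)\times\mathcal U$. By (A.4), the inf-sup equals $V(g)$. For fixed $(\phi,u)$, the infimum over $\pi$ is $H(\phi+m,u)$, where $m=\min_{x,y}\{g(x,y)-\phi(x)+u(y)\}$. Since $(\phi+m,u)\in\Phi_g$, we get $V(g)\le S(g)$. A lower semicontinuous $g\ge0$ is an increasing limit of such functions, so the first assertion completes the proof. ∎

*Proof of Theorem 3.1.* We must show that $V(c)\le S(c)$, and we may assume $S(c)<\infty$.

**Reduction to compact spaces.** Embed $X$ and $Y$ as Borel subsets of the Hilbert cube, and extend $c$ by $\infty$. Finite plans remain concentrated on $X\times Y$, so $V$ is unchanged. Admissible pairs restrict to admissible pairs, so $S$ does not increase. We may therefore assume that $X$ and $Y$ are compact.

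**Bounded Borel costs.** Fix $k>0$. For $E\subset X\times Y\times[0,k]$, define

$$
c_E(x,y)=k\wedge\inf\{t:(x,y,t)\in E\},\qquad\gamma(E)=k-S(c_E)\in[0,k].
$$

The function $\gamma$ is monotone. If $E_n\uparrow E$, then $c_{E_n}\downarrow c_E$, and Lemma A.3 gives $\gamma(E_n)\uparrow\gamma(E)$. If compact sets $\Gamma_n$ decrease to $\Gamma$, then the functions $c_{\Gamma_n}$ are lower semicontinuous and increase to $c_\Gamma$. Lemma A.4 gives $\gamma(\Gamma_n)\downarrow\gamma(\Gamma)$.

Let $h:X\times Y\to[0,k]$ be Borel. Apply the capacitability theorem to $E=\{(x,y,t):h(x,y)\le t\le k\}$, for which $c_E=h$. For each $\eta>0$ it yields a compact $\Gamma\subset E$ with $S(c_\Gamma)\le S(h)+\eta$. Since $c_\Gamma\ge h$,

$$
V(h)\le V(c_\Gamma)=S(c_\Gamma)\le S(h)+\eta.
$$

Thus $V(h)=S(h)$ for every bounded Borel $h\ge0$.

**Majorizing one truncation.** Let $h\ge0$ be Borel with $S(h)<\infty$, and let $k,\eta>0$. We claim that there is a lower semicontinuous $g$ with

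$$
h\wedge k\le g\le k,\qquad S(h\vee g)\le S(h)+\eta.\tag{A.5}
$$

By the bounded case, there are plans $\pi_m$ with $J_{h\wedge m}(\pi_m)\le S(h)+1/m$. Put $\mu=\sum_{m\ge1}2^{-m}\pi_m$. The Vitali–Carathéodory theorem gives lower semicontinuous majorants of $h\wedge k$ that converge to it in $L^1(\mu)$. Taking successive minima and capping at $k$, we obtain lower semicontinuous functions $g^{(n)}\le k$ that decrease to some $g^{(\infty)}\ge h\wedge k$, with equality $\mu$-a.e.

The cost $\tilde h=h\vee g^{(\infty)}$ equals $h$ almost everywhere for each $\pi_m$. Therefore

$$
S(\tilde h\wedge m)\le J_{\tilde h\wedge m}(\pi_m)\le S(h)+1/m,
$$

and (A.1) gives $S(\tilde h)\le S(h)$. Since $h\vee g^{(n)}\downarrow\tilde h$ and $h\vee g^{(1)}\le\tilde h+k$, Lemma A.3 shows that $g=g^{(n)}$ satisfies (A.5) for large $n$.

**Conclusion.** Fix $\eta>0$ and set $c_0=c$. For $k=1,2,\dots$, apply (A.5) to $c_{k-1}$ at level $k$ with tolerance $2^{-k}\eta$. Call the result $g_k$, and set $c_k=c_{k-1}\vee g_k$. Then $S(c_k)\le S(c)+\eta$ for all $k$. Moreover, $g_{k+1}\ge c_k\wedge(k+1)\ge g_k$ and $g_k\ge c\wedge k$. So $g_k$ increases to some $g\ge c$. By Lemma A.4,

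$$
V(c)\le V(g)=\lim_kV(g_k)=\lim_kS(g_k)\le\lim_kS(c_k)\le S(c)+\eta.
$$

Since $\eta$ is arbitrary, the theorem follows. ∎

## Appendix B. Proofs of the remaining results in Section 3

Let $\pi$ be a finite plan with second marginal $rQ+R^s$. Split it as $\pi=\pi^a+\pi^s$, where the two parts have second marginals $rQ$ and $R^s$. If $L=\infty$, then $\pi^s=0$. For an admissible pair $(\phi,u)$ with $\phi$ finite $P$-a.e., define

$$
G_\pi(\phi,u)=\int(c-\phi+u)\,d\pi^a+\int(c-\phi+L)\,d\pi^s+\mathbb E_Q[B(r,u)].
$$

All three integrands are well defined and nonnegative almost everywhere. The next lemma does not require continuity of $f$.

**Lemma B.1.** *For such $\pi$ and $(\phi,u)$, the limit $H(\phi,u):=\lim_{K\to\infty}H(\tau_K\phi,\tau_Ku)$ exists in $[-\infty,S(c)]$, and*

$$
H(\phi,u)=J_c(\pi)-G_\pi(\phi,u).\tag{B.1}
$$

*If $(\phi_n,u_n)\in\Phi_c$, $\phi_n\to\phi$ $P$-a.e. and $u_n\to u$ $Q$-a.e., then $H(\phi,u)\ge\limsup_nH(\phi_n,u_n)$.*

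*Proof.* For bounded pairs, (B.1) follows by expanding the integrals. The truncations of a general pair belong to $\Phi_c$, as in (A.2). Their three integrands converge pointwise to those of $G_\pi(\phi,u)$.

The difference $\tau_Ku-\tau_K\phi$ lies between $0$ and $u-\phi$. Each $\tau_K(s)$ lies between $0$ and $s$, and $B(t,\cdot)$ is convex. The three integrands are therefore bounded, respectively, by

$$
c\vee(c-\phi+u),\qquad(c+L)\vee(c-\phi+L),\qquad f(r)\vee B(r,u).
$$

Hence $G_\pi(\tau_K\phi,\tau_Ku)\to G_\pi(\phi,u)$. This follows from dominated convergence if $G_\pi(\phi,u)$ is finite, and from Fatou's lemma otherwise. This proves (B.1).

The last assertion follows from (B.1) and Fatou's lemma. Here we use that the second marginal of $\pi^a$ is absolutely continuous with respect to $Q$, and that $B(t,\cdot)$ is lower semicontinuous on $[-\infty,\infty]$. ∎

**Lemma B.2.** *In the setting of Lemma B.1, suppose that $f$ is doubling and $H(\phi,u)>-\infty$. Then the pair is integrable.*

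*Proof.* By (B.1), $G_\pi(\phi,u)<\infty$. For $t>0$, Young's inequality at $2t$ and at $t/2$ gives

$$
B(t,s)\ge ts-f(2t),\qquad B(t,s)\ge-ts/2-f(t/2).
$$

Consequently, on $\{r>0\}$,

$$
r|u|\le2B(r,u)+2C\,(1+r+f(r)).
$$

So $u\in L^1(rQ)$. It follows that $f^*(u)=B(r,u)-f(r)+ru$ belongs to $L^1(Q)$. Finiteness of the first two terms of $G_\pi$ now shows that $\phi$ is integrable for $\pi^a$ and for $\pi^s$, hence for $P$. ∎

*Proof of Theorem 3.2.* Write $V=V(c)$, which equals $S(c)$ by Theorem 3.1. Fix a finite plan $\pi$.

**Existence.** Apply Lemma A.2 to a maximizing sequence in $\Phi_c$. By concavity, the resulting sequence $(\phi_n,u_n)$ is still maximizing. The pair $\phi=\liminf\phi_n$, $u=\limsup u_n$ is admissible, and $\phi$ is finite $P$-a.e. Lemma B.1 gives $H(\phi,u)=V$. Replacing $u$ by $u\vee s_0$ preserves admissibility and the value of $H$. This proves (a).

**The identity and integrability.** We have $\phi-c\le u\le L$ almost everywhere for $\pi^s$, so $u$ is finite there. We may thus split $c-\phi+L=(c-\phi+u)+(L-u)$. Then (B.1) becomes (3.2), which proves (b). Part (c) follows from Lemma B.2.

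**Uniqueness.** We first show that $f^*$ is strictly convex on $(s_0,L)$. If it were affine with slope $t$ on a subinterval, that subinterval would lie in $\partial f(t)$, and $t\in\operatorname{dom}f$. Since $f$ is continuous, either $t=0$ or $t$ is interior to $\operatorname{dom}f$. The first case contradicts $\partial f(0)\subset(-\infty,s_0]$, and the second contradicts differentiability.

Let $(\phi_1,u_1)$ and $(\phi_2,u_2)$ be optimal, and put

$$
j(s,s')=\tfrac12f^*(s)+\tfrac12f^*(s')-f^*\big(\tfrac{s+s'}2\big)\ge0.
$$

The average of the two truncated pairs lies in $\Phi_c$. So, for large $K$,

$$
\mathbb E_Q[j(\tau_Ku_1,\tau_Ku_2)]\le V-\tfrac12\sum_{i=1}^2H(\tau_K\phi_i,\tau_Ku_i),
$$

and the right side tends to $0$. By convexity, $j(s,s')$ does not decrease when the interval between $s$ and $s'$ is enlarged. At a point where $u_1\ne u_2$, the interval between their truncations eventually contains a fixed nondegenerate subinterval of $(s_0,L)$. The integrand thus has a positive lower limit there. Fatou's lemma gives $u_1=u_2$ $Q$-a.e.

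Finally, the pair $(\phi_1\vee\phi_2,u_1\vee u_2)$ is admissible. By (B.1), its value is $V+\mathbb E_P[(\phi_2-\phi_1)^+]$. This cannot exceed $V$, so $\phi_2\le\phi_1$ $P$-a.e. Exchanging the pairs proves (d). ∎

*Proof of Theorem 3.3.* There is an endpoint $t_0\in(0,\infty)$ of $\operatorname{dom}f$ with $f(t_0)<\infty$. If $1$ is an endpoint, take $t_0=1$. Choose $q\in(0,1)$ so small that $(1-t_0q)/(1-q)\in\operatorname{dom}f$. With $\lambda$ denoting Lebesgue measure on $[0,1]$, let

$$
Q=q\lambda+(1-q)\delta_2,\qquad P=t_0q\lambda+(1-t_0q)\delta_2.
$$

Then $\mathfrak D_f(P\|Q)<\infty$. For a Borel function $h:[0,1]\to[0,1]$ with $h(0)=1$, set

$$
c(x,y)=\begin{cases}h(x-y),&0\le y\le x\le1,\\0,&x=y=2,\\ \infty,&\text{otherwise.}\end{cases}
$$

Every finite plan satisfies $R([0,1])=t_0q$. If $t_0$ is the right endpoint, then $L=\infty$, so $R^s=0$ and $r\le t_0$. If it is the left endpoint, then $r\ge t_0$. In both cases $R=P$. Since $y\le x$ $\pi$-a.e. and the marginals agree, $\pi$ is the diagonal plan. Thus

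$$
V(c)=t_0q+\mathfrak D_f(P\|Q)<\infty.
$$

**A duality gap.** Take $h=\mathbf 1_{\{0\}}$ and $(\phi,u)\in\Phi_c$. For $\delta>0$ we have $\phi(x+\delta)\le u(x)$ on $[0,1-\delta]$. Integrating and letting $\delta\to0$ gives $\int\phi\,d\lambda\le\int u\,d\lambda$. Also $\phi(2)\le u(2)$. Therefore

$$
H(\phi,u)\le\mathbb E_P[u]-\mathbb E_Q[f^*(u)]\le\mathfrak D_f(P\|Q)=V(c)-t_0q.
$$

**No optimal pair.** Take $h(t)=1-\sqrt t$, so that $c$ is lower semicontinuous. An optimal pair would have $G_\pi=0$ for the diagonal plan, by (B.1). There would then be a set $E\subset[0,1]$ of full Lebesgue measure on which $\phi$ is finite and $u=\phi-1$. Admissibility gives

$$
\phi(x)-\phi(y)\le-\sqrt{x-y}\qquad\text{for }y<x\text{ in }E.
$$

Fix such $y<x$, and use points of $E$ to divide $[y,x]$ into $n$ intervals, each of length at least $(x-y)/(2n)$. Summing gives $\phi(x)-\phi(y)\le-\sqrt{n(x-y)/2}$ for every $n$. This is impossible. ∎

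*Proof of Corollary 3.4.* Here $f^*(s)=e^s-1$, $L=\infty$ and $s_0=-\infty$. For an integrable admissible pair, put $Z=\mathbb E_Q[e^{-\psi/\varepsilon}]$. For real $t$, the shifted pair $(\phi+t,\psi-t)$ is integrable and admissible, with

$$
I(\phi+t,\psi-t)=\mathbb E_P[\phi]+t-\varepsilon e^{t/\varepsilon}Z+\varepsilon.
$$

Maximizing over $t$ turns (3.1) into (1.2).

If the divergence is finite, Theorem 3.2 gives a unique optimal pair, and it is integrable. For this pair the maximum occurs at $t=0$, so $Z=1$ and the value is $\mathbb E_P[\phi^*]$. Direct substitution gives $\mathbb E_Q[B(r,-\psi^*/\varepsilon)]=\mathfrak D_{\mathrm{KL}}(R\|R^*)$, so (3.2) becomes (3.3).

By (3.3), a minimizing sequence converges to $R^*$ in relative entropy, and hence weakly. If $c$ is lower semicontinuous, both terms in (1.1) are weakly lower semicontinuous in $R$. So $R^*$ is a minimizer, and (3.3) shows that it is the only one. ∎

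## Appendix C. Proof of Theorem 4.1

Write $u^*=-\psi^*$, $u_N=-\psi_N$ and $P_\alpha=(1-\alpha)P+\alpha P'$. Let $F(\alpha)$ be the divergence of $P_\alpha$ from $Q$, and let $H_\alpha$ be the dual functional for $(P_\alpha,Q)$. On $\Phi_c$ we have $H_\alpha=(1-\alpha)H_0+\alpha H_1$. By Theorem 3.1, $F$ is convex, and so it is finite on $[0,1]$. Its right derivative $\kappa\in[-\infty,\infty)$ at $0$ exists, and $F(\alpha)\ge F(0)+\alpha\kappa$. As in [1], we identify $\kappa$ by an envelope argument. Lemma A.2 takes the place of the Arzelà–Ascoli theorem.

**Lower bound.** Fix a $Q$-null Borel set $N$. After setting $\widehat\phi_N=-\infty$ on a suitable $(P+P')$-null set, the pair $(\widehat\phi_N,u_N)$ is Borel and admissible. If $\pi'$ is a finite plan for $P'$ with second marginal $R'$, Young's inequality gives

$$
\mathbb E_{P'}[\widehat\phi_N^+]\le\mathbb E_{\pi'}[c]+\mathbb E_{R'}[u_N^+]\le J_c(\pi')+\mathbb E_Q[f^*(u^*)^+]<\infty.
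$$

The same argument applies to $P$. Since $u_N\ge u^*$, we have $\widehat\phi_N\ge\phi^*$ $P$-a.e. Thus $(\widehat\phi_N,u_N)$ is integrable for $(P,Q)$, and optimality forces $\widehat\phi_N=\phi^*$ $P$-a.e.

If $\mathbb E_{P'}[\widehat\phi_N]>-\infty$, the pair is also integrable for $(P_\alpha,Q)$, and

$$
F(\alpha)\ge H_\alpha(\widehat\phi_N,u_N)=F(0)+\alpha\int\widehat\phi_N\,d(P'-P).
$$

Hence, in every case, $\kappa\ge\int\widehat\phi_N\,d(P'-P)$. If $\kappa=-\infty$, this proves (a) with $N_0=\emptyset$.

**Upper bound.** Suppose $\kappa$ is finite, and put $\alpha_n=1/(n+1)$. Choose $(\phi_n,u_n)\in\Phi_c$ with $H_{\alpha_n}(\phi_n,u_n)\ge F(\alpha_n)-\alpha_n^2$. Then

$$
(1-\alpha_n)H_0(\phi_n,u_n)+\alpha_nH_1(\phi_n,u_n)\ge F(0)+\alpha_n(\kappa-\alpha_n).
$$

Since $H_0\le F(0)$ and $H_1\le F(1)$, it follows that

$$
H_0(\phi_n,u_n)\to F(0),\qquad H_1(\phi_n,u_n)\ge F(0)+\kappa-\alpha_n.
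$$

Forward convex combinations preserve both properties. Apply Lemma A.2 first for $(P,Q)$ and then for $(P',Q)$. Take the lower limit of $\phi_n$ and the upper limit of $u_n$, and use Lemma B.1 for both problems. This yields an admissible pair $(\phi,u)$, with $\phi$ finite $(P+P')$-a.e., such that

$$
H_0(\phi,u)=F(0),\qquad H_1(\phi,u)\ge F(0)+\kappa.
$$

Replace $u$ by $u\vee s_0$. By Lemma B.2 the pair is integrable for both problems, so $\kappa\le\int\phi\,d(P'-P)$.

By Theorem 3.2(d), $\phi=\phi^*$ $P$-a.e., and $N_0=\{u\ne u^*\}$ is $Q$-null. For a null set $N\supset N_0$ we have $u\le u_N$ everywhere, and hence $\phi\le\widehat\phi_N$. The two functions agree $P$-a.e., so $\kappa\le\int\widehat\phi_N\,d(P'-P)$. This proves (a).

**Upper semicontinuous costs.** Let $U_\rho(y)$ be the open ball of radius $\rho$ about $y$, and define

$$
\bar u(y)=L\wedge\sup_{\rho>0}\ \operatorname*{ess\,inf}_{U_\rho(y)}u^*.
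$$

The essential infimum is taken with respect to $Q$, and it is $+\infty$ over a null set. The function $\bar u$ is lower semicontinuous, takes values in $[s_0,L]$, and equals $L$ outside $\operatorname{supp}Q$. For each rational $t$, the set $\{\bar u>t\}$ is covered by countably many balls on which $u^*>t$ almost everywhere. Therefore $N_1=\{\bar u>u^*\}$ is $Q$-null.

Put $\bar\psi=-\bar u$, and define $\widehat\phi$ as in (b). We claim that $\widehat\phi_N=\widehat\phi$ for every $Q$-null Borel set $N\supset N_1$. Since $\bar u\le u_N$, we have $\widehat\phi\le\widehat\phi_N$.

For the reverse inequality, fix $(x,y)$ with $c(x,y)<\infty$. If $\bar u(y)=L$, then $u_N(y)\le\bar u(y)$, so $\widehat\phi_N(x)\le c(x,y)+\bar u(y)$. Otherwise, take a real $t>\bar u(y)$. Every ball about $y$ meets $\{u^*<t\}$ in a set of positive $Q$-measure. So there are $y_j\to y$ with $y_j\notin N$ and $u^*(y_j)<t$. Upper semicontinuity gives

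$$
\widehat\phi_N(x)\le\limsup_jc(x,y_j)+t\le c(x,y)+t.
$$

Letting $t\downarrow\bar u(y)$ and taking the infimum over $y$ proves the claim. Part (a) with $N=N_0\cup N_1$ now gives (4.1) with $\widehat\phi$, for every $P'$.

Finally, $\phi^*\le\widehat\phi_{N_1}=\widehat\phi$, so $(\phi^*,\bar u)$ is admissible. Since $\bar u\le u^*$ $Q$-a.e., this pair is optimal. Uniqueness gives $\bar u=u^*$ $Q$-a.e., so $\bar\psi$ is a version of $\psi^*$. If $L=\infty$, then $\bar u=\infty$ outside $\operatorname{supp}Q$, and those points do not affect the infimum. ∎
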